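# Asymptotically Tight Bounds for Binary Erasure Channels With Stop Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the minimum average blocklength $l^*(M,\epsilon)$ of variable-length stop-feedback (VLSF) codes with $M$ messages and error probability $\epsilon$ over a binary erasure channel (BEC) with erasure probability $p<1$. Decoding is allowed after every symbol. We prove that
$$(1-p)\,l^*(M,\epsilon)=(1-\epsilon)D(M)+o(1)\qquad\text{as } p\log_2M\to\infty,$$
uniformly in $\epsilon$. Here $D(M)$ is the mean number of unerased symbols needed by an i.i.d. random code. Asymptotically, it equals $\log_2M+1.3327\ldots$ plus a periodic term smaller than $2\times10^{-6}$. The new part of this result is the converse, which covers all codes, linear or not. For $M=2^k$ and zero error, we also give a nonasymptotic achievability bound. It is strictly better than the bound of Yang and Wesel whenever $k\ge3$ and $0<p<1$, and it shows that the condition $p\log_2M\to\infty$ cannot be dropped.

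*Index Terms:* Binary erasure channel, converse bounds, fountain codes, stop feedback.

## I. Introduction

In a communication system with stop feedback, the transmitter sends a predetermined codeword until the receiver tells it to stop. Polyanskiy *et al.* [1] named such schemes *variable-length stop-feedback (VLSF)* codes. Over the binary erasure channel (BEC), a VLSF code is a rateless erasure code. A natural measure of a zero-error code is its *overhead*, the expected number of unerased symbols it needs in excess of $\log_2M$.

Devassy *et al.* [2] analyzed several random ensembles for this problem. For large $M$, the overhead is about $1.6067$ for their linear ensemble and about $1.3327$ for their i.i.d. ensemble. Yang and Wesel [3] improved the linear scheme by sending the message bits first, which is effective for short messages.

The converse side is much less developed. With full feedback, the minimum average blocklength was found in [2] for zero error and by Yavas [4] for every error probability. For $M=2^k$ and zero error, these results say only that the overhead is nonnegative, as does the stop-feedback converse of [5]. Gross *et al.* [6] showed that the linear ensemble of [2] is optimal among linear codes with i.i.d. columns. Both [2] and [3] leave open the problem of closing the gap between achievability and converse.

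We close this gap for long messages. Our approach is to pass to a limit of the decoder's lists near the decoding time. If the overhead stays bounded, fresh code symbols turn out to act on the limiting lists as uniformly random linear functions, even for a nonlinear code. This structure gives an inequality between the decoding probabilities at consecutive times, and the inequality telescopes.

The paper makes two contributions.

- We determine the minimum average blocklength to within $o(1)$ unerased symbols as $p\log_2M\to\infty$, where $p$ is the erasure probability. The result holds for all error probabilities and does not require $M$ to be a power of $2$. In this regime, the i.i.d. ensemble of [2], combined with early termination, is asymptotically optimal.
- For $M=2^k$ and zero error, we give an achievability bound that is at least as good as both [3, Theorem 3] and [2, Theorem 7]. It is strictly better than both when $k\ge3$ and $0<p<1$.

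Section II fixes the model and recalls the known bounds. The new bounds are stated in Section III and proved in Section IV. Section V lists the questions that remain.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$, $(x)_+=\max\{x,0\}$, and $0^0=1$. The logarithm $\log$ has base $2$, and $\ln$ has base $e$. Euler's constant is $\gamma$, and $c_{\rm EB}=\sum_{i\ge1}(2^i-1)^{-1}=1.6066\ldots$ is the Erdős–Borwein constant.

### B. VLSF Codes

The BEC$(p)$, $p\in[0,1)$, has input alphabet $\{\pm1\}$ and capacity $C=1-p$.

**Definition 1.** An $(l,M,\epsilon)$ VLSF code consists of:

1. a random variable $U$ with finitely many values, known to both terminals;
2. encoders $X_n=f_n(U,W)$, $n\ge1$, where $W$ is uniform on $[M]$ and independent of $U$;
3. a stopping time $\tau\ge0$ of the filtration generated by $(U,Y^n)$, with $\mathbb E[\tau]\le l$;
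4. an estimate $\hat W$ computed from $(U,Y^\tau)$, with $P_e=\mathbb P[\hat W\ne W]\le\epsilon$.

The infimum of the possible values of $l$ is $l^*(M,\epsilon)$.

For a fixed value of $U$, the maps $f_n:[M]\to\{\pm1\}$ are the *columns* of a *codebook*. The *list* is the set of messages that agree with the symbols received so far. Let $r_s$ be its size after $s$ unerased symbols, and let $\sigma_0=\inf\{s:r_s=1\}$. Let $\sigma$ be the number of unerased symbols up to time $\tau$.

Given the outputs, $W$ is uniform on the list. This fact and Wald's identity give
$$P_e\ge\mathbb E[1-1/r_\sigma],\qquad C\,\mathbb E[\tau]=\mathbb E[\sigma].\tag{1}$$

Let $\rho=t$ or $\rho=\sigma\wedge t$ for a fixed integer $t\ge0$. Given the erasure pattern, the possible strings of the first $\rho$ unerased symbols are prefix-free, and each has probability $r_\rho/M$. By Kraft's inequality,
$$\mathbb E[2^{-\rho}/r_\rho]\le1/M.\tag{2}$$

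### C. Previous Results for VLSF Codes over BECs

Let $G\sim\mathrm{Bin}(k,p)$ be the number of erasures in the first $k$ channel uses. In terms of $G$, the main result of [3] reads as follows.

**Theorem 1** (Theorem 3, [3]). For $k\ge1$, there is an $(l,2^k,0)$ VLSF code with
$$l\le k+\frac1C\,\mathbb E\Big[\sum_{i=1}^G\frac{1-2^{-k}}{1-2^{-i}}\Big].\tag{3}$$

For fixed $p\in(0,1)$, the overhead in (3) tends to $c_{\rm EB}$. A codebook with independent uniform entries does better for large $M$.

**Theorem 2** (Theorem 7, [2]). There is an $(l,M,0)$ VLSF code with $l\le D(M)/C$, where
$$D(M)\triangleq\sum_{s\ge0}\big[1-(1-2^{-s})^{M-1}\big].\tag{4}$$

The quantity $D(M)$ is the mean depth of a random binary trie with $M$ keys. It is classical [7, Section 6.3] that
$$D(M)=\log M+\frac{\gamma}{\ln2}+\frac12+\delta(\log M)+O(1/M),\tag{5}$$
where $\delta$ has period $1$ and $|\delta|<2\times10^{-6}$.

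**Theorem 3** (Corollary 6, [2] for $\epsilon=0$; Theorem 3, [4]). Let $M\ge2$, $k=\lfloor\log M\rfloor$, and $0\le\epsilon\le1-1/M$. With full feedback, the minimum average blocklength is
$$l_f^*(M,\epsilon)=\frac{M(1-\epsilon)-1}{M-1}\cdot\frac{k+2(1-2^k/M)}{C}.\tag{6}$$

## III. Achievable Rates and a Matching Converse

This section presents a coding scheme and compares its performance with Theorems 1 and 2. It then states the converse.

### A. Systematic Transmission With Balanced Parity Symbols

Let $M=2^k$. As in [3], the first $k$ symbols are the message bits. Each later column is drawn independently and uniformly from the maps $[M]\to\{\pm1\}$ that take each value $M/2$ times. The decoder stops when the list has one element.

Balanced columns appear in [2, Theorem 8], where they are analyzed by a union bound and without a systematic part. They also underlie the fair weak flip codes of [8].

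### B. Achievability of Zero-Error VLSF Codes

**Theorem 4.** For $k\ge1$, $M=2^k$, and $p\in[0,1)$, there is an $(l,M,0)$ VLSF code with
$$l\le k+\frac1C\,\mathbb E\big[B_M(2^G)\big],\tag{7}$$
where
$$B_M(r)\triangleq\sum_{i=1}^{r-1}\binom{r-1}{i}\frac{(-1)^{i-1}}{1-\beta_i},\qquad\beta_i\triangleq\binom{M/2-1}{i}\Big/\binom{M-1}{i}.$$

*Proof:* Given in Section IV-A. ∎

**Corollary 1.** The right-hand side (RHS) of (7) is at most the RHS of (3), with strict inequality if $k\ge3$ and $0<p<1$. It is also at most $\big(D(M)-(1-p)^k\big)/C$.

*Proof:* Section IV-A shows that $B_M(r)$ is the mean number of balanced columns needed to isolate $W$ in a list of size $r$. A balanced column splits such a list into parts of sizes $H$ and $r-H$, where $H$ is hypergeometric. Hence $F(r)=rB_M(r)$ satisfies, with equality,
$$F(0)=F(1)=0,\qquad F(r)\ge r+\mathbb E[F(H)+F(r-H)]\quad(2\le r\le M).\tag{8}$$
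Since $\mathbb P[0<H<r]>0$, induction shows that every solution of (8) is at least $rB_M(r)$. The bound is strict at each $r$ where (8) is strict.

For $r\ge1$, put $g(r)=\sum_{i\ge1}r/(2^ir-1)$ and $V(r)=r\log r+c_{\rm EB}r-g(r)$. Put $V(0)=0$. Then $V(1)=0$ and $V(2^j)=2^j\sum_{i=1}^j(1-2^{-i})^{-1}$.

The function $g$ is convex, and $2g(r/2)-g(r)=r/(r-1)$. The binary entropy of $q$ is at least $4q(1-q)$. Thus, for integers $0<h<r$,
$$V(r)-V(h)-V(r-h)\ge\frac{4h(r-h)}{r}+\frac r{r-1}\ge\frac{4h(r-h)}{r-1},$$
and the last step is strict unless $h=r/2$. The two ends are equal when $h\in\{0,r\}$. Since $\mathbb E[H(r-H)]=\frac{r(r-1)M}{4(M-1)}$, the function $(1-1/M)V$ solves (8), strictly at $r=4$ if $M\ge8$. This proves the first claim.

Next, let $T(r)=rD(r)$ and $T(0)=0$. Conditioning on the first column of an i.i.d. codebook gives
$$T(r)=r\mathbb 1\{r\ge2\}+2\,\mathbb E[T(\mathrm{Bin}(r,1/2))].$$
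Taking second forward differences, we find $\Delta^2T(0)=4$, $\Delta^2T(1)=0$, and $\Delta^2T(r)=\frac12\mathbb E[\Delta^2T(\mathrm{Bin}(r,1/2))]$ for $r\ge2$. By induction,
$$r\mapsto rD(r)\ \text{ is convex.}\tag{9}$$

Sampling without replacement is dominated by sampling with replacement in the convex order [9, Theorem 4]. Hence $T$ solves (8), and $B_M(r)\le D(r)$. Jensen's inequality in the recursion for $T$ also gives $D(2r)\ge D(r)+1$. So $D(2^j)-j$ is nondecreasing in $j$, with value $0$ at $j=0$ and value $1$ at $j=1$. Therefore,
$$kC+\mathbb E[B_M(2^G)]\le k+\mathbb E[D(2^G)-G]\le D(M)-\mathbb P[G=0].\qquad∎$$

For $k=3$, we have $B_8(2)=7/4$, $B_8(4)=189/68$, and $B_8(8)=257/68$. At $p=1/2$, Theorems 1, 2, and 4 give average blocklengths of about $7.48$, $8.48$, and $7.34$, respectively. As $p\to1$, the backoff from capacity in (3) tends to $23.4\%$. The backoff in (7) stays below $20.7\%$ for every $p$.

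### C. Converse for All VLSF Codes

The next theorem is our main result.

**Theorem 5.** For every $\eta>0$, there is a constant $K_0$ such that
$$(1-\epsilon)D(M)-\eta\ \le\ C\,l^*(M,\epsilon)\ \le\ (1-\epsilon)D(M)\tag{10}$$
for all $\epsilon\in[0,1)$, all $p\in(0,1)$, and all integers $M$ with $p\log M\ge K_0$.

*Proof:* Given in Sections IV-B through IV-F. ∎

For fixed $p\in(0,1)$, Theorem 5 shows that neither Theorem 2 nor Theorem 4 can be improved by more than $o(1)$. Even the periodic term in (5) belongs to the fundamental limit. Comparing with (6) at $M=2^k$, we see that stop feedback asymptotically costs $(1-\epsilon)\cdot1.3327\ldots$ more unerased symbols than full feedback.

**Corollary 2.** Let $k\to\infty$, with $p\in[0,1)$ allowed to depend on $k$. Then $C\,l^*(2^k,0)-D(2^k)\to0$ if and only if $pk\to\infty$.

*Proof:* Sufficiency is Theorem 5. If $pk$ is bounded along a subsequence, then $(1-p)^k$ is bounded away from zero there, and Corollary 1 applies. ∎

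## IV. Proofs

### A. Proof of Theorem 4

After the systematic part, the list has $2^G$ elements. A balanced column gives $i$ specified competitors the same symbol as $W$ with probability $\beta_i$. By inclusion–exclusion, at least one of $r-1$ competitors survives $s$ such columns with probability $\sum_{i\ge1}(-1)^{i-1}\binom{r-1}{i}\beta_i^s$. Summing over $s\ge0$ gives $B_M(r)$.

By Wald's identity, the ensemble average of $\mathbb E[\tau]$ is the RHS of (7). Some codebook does at least this well, and the decoder never errs. ∎

### B. Proof of Theorem 5

For the upper bound, use the code of Theorem 2 but stop at time zero with probability $\epsilon$, as in [1]. The lower bound rests on the following statement, which is proved in Section IV-C.

**Proposition 1.** For every $\eta>0$, there is an integer $J\ge1$ such that, whenever $p\log M\ge J$, every codebook satisfies
$$\mathbb E[\sigma_0\wedge(\log M+J)]\ge D(M)-\eta.$$

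Fix $\eta$, the corresponding $J$, and an integer $L\ge J/\eta$. Assume that $p\log M\ge2J$ and that $M$ is large. We show that every code with $\mathbb E[\tau]<\infty$ satisfies
$$\mathbb E[\sigma]+D(M)P_e\ge D(M)-2\eta-o(1),\tag{11}$$
where the $o(1)$ term vanishes as $M\to\infty$, uniformly in $p$ and in the code. By (1), this implies (10). The left side of (11) is an average over $U$, so we may fix $U$.

Choose $t\in\{0,J,\dots,(L-1)J\}$ with $\mathbb P[t\le\sigma<t+J]\le1/L$. Put $s^*=\lfloor\frac23\log M\rfloor$ and
$$\Lambda=\sigma+D(M)\big(1-1/r_\sigma+1/r_{s^*}\big)\ge0.$$
By (1) and (2), $\mathbb E[\Lambda]$ exceeds the left side of (11) by at most $D(M)M^{-1/3}=o(1)$. Since $D(M)\ge\log M$, we have the following bounds.

- If $\sigma\le s^*$, then $\Lambda\ge\sigma+D(M)$.
- If $\sigma>s^*$ and $r_\sigma\ge2$, then $\Lambda\ge\frac76\log M\ge\log M+t+J$.
- If $r_\sigma=1$, then $\Lambda\ge\sigma_0$.

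Hence $\Lambda\ge\sigma+D(r_\sigma)$ on $\{\sigma<t\}$, while on $\{\sigma\ge t\}$,
$$\Lambda\ge t+\big[(\sigma_0-t)\wedge(\log r_t+J)\big]-J\,\mathbb 1\{\sigma<t+J\}.$$

Let $\rho=\sigma\wedge t$ and $\mathcal A=\{r_\rho\ge\sqrt M\}$. By (2), $\mathbb P[\mathcal A^c]\le2^t/\sqrt M$. The event $\mathcal A\cap\{\sigma\ge t\}$ is determined by the outputs up to the $t$th unerased symbol. Given such outputs, the remaining columns form a codebook for $r_t$ equiprobable messages, and $p\log r_t\ge J$. Proposition 1 therefore yields
$$\mathbb E[\Lambda]\ge\mathbb E\big[(\rho+D(r_\rho))\mathbb 1_{\mathcal A}\big]-2\eta.$$

On $\mathcal A$, (5) gives $\rho+D(r_\rho)=D(2^\rho r_\rho)+o(1)$. A supporting line at $M$ of the convex function (9) gives
$$D(x)\ge D(M)+\alpha(1-M/x)\qquad(x=1,2,\dots),$$
where $\alpha=(M+1)(D(M+1)-D(M))\ge0$. Taking $x=2M$ shows that $\alpha=O(1)$. Taking $x=2^\rho r_\rho$ and using (2), we obtain
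$$\mathbb E[\Lambda]\ge D(M)-(D(M)+\alpha)\,\mathbb P[\mathcal A^c]-2\eta-o(1).$$
This proves (11). ∎

### C. Proof of Proposition 1

A *marked set* is a pair $(I,\pi)$, taken up to relabeling. Here $I$ is a finite, possibly empty set, and $\pi$ is a distribution on columns $c\in\{\pm1\}^I$ that is invariant under $c\mapsto-c$. A subset of $I$ is marked by the corresponding marginal of $\pi$. To *cut* a marked set is to draw $c\sim\pi$ and keep $\{y\in I:c(y)=1\}$.

**Definition 2.** A *list process* is a family $(Q_j)_{j\in\mathbb Z}$ of laws on marked sets with the following properties, where $(I_j,\pi)\sim Q_j$ and $Z_j=|I_j|$.

1. Cutting a sample of $Q_j$ gives a sample of $Q_{j+1}$.
2. The mean $\lambda_j\triangleq\mathbb E[Z_j]$ is positive and finite. In particular, $\lambda_{j+1}=\lambda_j/2$.
3. The ratio $u_j\triangleq\mathbb P[Z_j=1]/\lambda_j$ tends to $1$ as $j\to\infty$.

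**Lemma 1.** Consider a sequence of codebooks and erasure probabilities with $p\log M\to\infty$, and let $k=\lfloor\log M\rfloor$. Suppose that $\limsup\mathbb P[r_{k+j}>1]\le4/(j+1)$ for each $j\ge0$. Then there is a list process such that, along a subsequence, $M2^{-k-j}\to\lambda_j$ and $\mathbb P[r_{k+j}=1]\to u_j$ for all $j\in\mathbb Z$.

**Lemma 2.** In any list process, the numbers $d_j\triangleq(\mathbb P[Z_j=0]-e^{-\lambda_j})/\lambda_j$ satisfy $0\le d_j\le1-u_j$ and
$$e^{-\lambda_j}-u_j\ge2(d_j-d_{j+1}).\tag{12}$$

These lemmas are proved in Sections IV-D and IV-F.

Suppose that Proposition 1 fails for some $\eta$. Then there is a sequence of codebooks with $J\to\infty$, $p\log M\ge J$, and
$$\mathbb E[\sigma_0\wedge(k+J)]=\sum_{s<k+J}\mathbb P[r_s>1]<D(M)-\eta,\tag{13}$$
where $k=\lfloor\log M\rfloor$. By (2), $\mathbb P[r_s=1]\le2^s/M$, so the terms with $s<k$ sum to at least $k-1$. Since $D(M)\le k+3$ for large $M$, the other terms sum to at most $4$. They are nonincreasing, so Lemma 1 applies.

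Fix $t$ and compare (13) with (4) term by term. The terms with $s<k-t$ lose at most $\sum_{s<k-t}2^s/M\le2^{-t}$. The terms with $s>k+t$ lose at most $\sum_{s>k+t}M2^{-s}\le2^{1-t}$. Passing to the limit and summing (12), we get
$$-\eta\ \ge\ \sum_{j=-t}^t(e^{-\lambda_j}-u_j)-3\cdot2^{-t}\ \ge\ -2(1-u_{t+1})-3\cdot2^{-t}.$$
The RHS tends to $0$ as $t\to\infty$, a contradiction. ∎

### D. Proof of Lemma 1

We first replace the columns received near the decoding time by conditionally i.i.d. ones. Let $S_s$ be the set of the first $s$ unerased positions, and let $m_s+1$ be the next unerased position. Given $m_s$, the set $S_s$ is a uniform $s$-subset of $[m_s]$.

The law of $m_s$ is $\nu_s(m)=\binom msC^{s+1}p^{m-s}$. The variable $m_s-s$ has mean $(s+1)p/C$ and variance $(s+1)p/C^2$. Since $\nu_{s+1}(m)/\nu_s(m)=\frac{(m-s)C}{(s+1)p}$, the Cauchy–Schwarz inequality gives
$$\|\nu_{s+1}-\nu_s\|_1\le((s+1)p)^{-1/2}.\tag{14}$$

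Take $h=\lfloor(pk)^{1/3}\rfloor$ and $s=k-h$. Draw $i_1,i_2,\dots$ independently and uniformly from $[m_s]\setminus S_s$, or from $\{1\}$ if that set is empty. By Chebyshev's inequality, $m_s-s\ge sp/2$ with probability $1-o(1)$. Since $h^2=o(sp)$, the indices $i_1,\dots,i_{2h}$ are distinct with probability $1-o(1)$. By (14), for each fixed $j$, the laws of
$$S_s\cup\{i_1,\dots,i_{h+j}\}\quad\text{and}\quad S_{k+j}$$
differ in total variation by at most $2h(sp)^{-1/2}+o(1)=o(1)$.

Let $L_j$ be the set of messages that agree with $W$ on the first of these two sets. Mark it with the law of $\pm f_{i_1}$ given the erasure pattern, where the sign is a fair coin. Given the erasure pattern, the indices used so far, and $L_j$, the message is uniform on $L_j$. Hence, for every bounded function $\phi$ of a marked set with $\phi(\emptyset)=0$,
$$\mathbb E\Big[\frac{\phi(L_{j+1})}{|L_{j+1}|}\Big]=2\,\mathbb E\Big[\frac{\phi(\text{a cut of }L_j)}{|L_j|}\Big].\tag{15}$$
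Also, $\mathbb E[1/|L_j|]\le2^{k+j}/M$, as in (2).

Since $t$ columns split a set into at most $2^t$ parts, $\mathbb P[|L_{j+t}|=1\mid L_j]\le2^t/|L_j|$. For $t\ge|j|$, the hypothesis then gives
$$\limsup\mathbb P\big[|L_j|\ge2^{t+1}\big]\le8/(j+t+1).$$
The marked sets of bounded size form a compact metric space. We can therefore pass to a subsequence along which $M2^{-k}\to\lambda_0\in[1,2]$ and every $L_j$ converges in law. The probability of each cut is continuous in $\pi$, so (15) holds for the limit laws.

Put $\lambda_j=2^{-j}\lambda_0$. Using the limit laws, define $Q_j$ on nonempty sets by $\mathbb E[\phi(I_j)]=\lambda_j\mathbb E[\phi(L_j)/|L_j|]$. This has total mass at most $1$, and we assign the rest to the empty set. Property 1 follows from (15). Moreover, $\mathbb E[Z_j]=\lambda_j$ and $u_j=\lim\mathbb P[r_{k+j}=1]$, which gives Properties 2 and 3. ∎

### E. The Structure of List Processes

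For $A\subseteq I$, let $\chi_A(c)=\prod_{y\in A}c(y)$ and $\hat\pi(A)=\mathbb E_{c\sim\pi}[\chi_A(c)]$. Each $\chi_A$ is a unit vector in $L^2(\pi)$. Write $\chi_y=\chi_{\{y\}}$, and $K(y,y')=\hat\pi(\{y,y'\})$ for $y\ne y'$. Definition 2 and Markov's inequality give, for $R>0$,
$$\mathbb P[Z_j\ge2]\le\tfrac12\lambda_j(1-u_j),\qquad\mathbb P[Z_{j-t}>R2^t]\le\lambda_j/R.\tag{16}$$

**Lemma 3.** In any list process and for any $j$, almost surely $K(y,y')=0$ for all distinct $y,y'\in I_j$.

The idea is to merge many neighboring lists into one large set. A bounded symmetric function of many independent columns depends little on any one of them, a principle familiar from Efron and Stein [10]. We use it to show that a fresh column must split the large set evenly, which leaves no room for correlated pairs.

*Proof:* **Step 1: $0\le K<1$.** A pair survives a cut with probability $(1+K)/4$. By (16), the probability that $I_j$ contains a pair with $K=1$ is at most $2^t\,\mathbb P[Z_{j+t}\ge2]\le\lambda_j(1-u_{j+t})$. This tends to $0$ as $t\to\infty$.

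For $\zeta\in(0,1)$, generate $I_j$ by cutting $I_{j-t}$ a total of $t$ times. The probability that $I_j$ contains a pair with $K\le-\zeta$ is at most
$$\lambda_j/R+(R2^t)^2\big((1-\zeta)/4\big)^t.$$
Letting $t\to\infty$ and then $R\to\infty$ shows that this probability is zero.

**Step 2: The large set.** Fix $\eta>0$ and an integer $L\ge1$, and put $J_0=0$. For $m=1,\dots,L$, let $\delta_m=1\wedge\eta\lambda_{J_{m-1}}$, and choose $J_m>J_{m-1}$ such that $1-u_j\le\eta\delta_m/3$ for all $j\ge J_m-2$. Put $J=J_L$, and let $w\ge2$ be an integer with $\delta_mw\ge1$ for all $m$.

Draw $(I,\pi)\sim Q_{-J-1-w}$. Then draw independent columns $g_1,\dots,g_w$ and $c_{-J},\dots,c_J$ from $\pi$. For $0\le\ell\le w$ and $-J-1\le j\le J$, let $N_j^{(\ell)}$ be the set of $y\in I$ such that

- $c_i(y)=1$ for all $-J\le i\le j$, and
- for $\ell'\in[w]$, we have $g_{\ell'}(y)=-1$ exactly when $\ell'=\ell$.

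By sign symmetry, each $N_j^{(\ell)}$ has law $Q_j$. For fixed $j$, these sets are disjoint, and any two of them lie in a common set with law $Q_{j-2}$. Put $N_j=\bigcup_{\ell=1}^wN_j^{(\ell)}$ and $N=N_{-J-1}$.

Define a probability measure $\hat{\mathbb P}$ by weighting with $|N|/\mathbb E|N|$ and choosing a point $\xi$ uniformly from $N$. Given $(N,\pi,\xi)$, the $c_i$ are still i.i.d. with law $\pi$. Let
$$\hat N_j=\{y\in N:c_i(y)=c_i(\xi)\text{ for }-J\le i\le j\},\qquad n_j=|\hat N_j|.$$
By sign symmetry, for $j\ge-J$ and bounded $\phi$,
$$\hat{\mathbb E}[\phi(n_{j-1},n_j)]=\frac{\mathbb E\big[|N_j|\,\phi(|N_{j-1}|,|N_j|)\big]}{w\lambda_j}.\tag{17}$$

**Step 3: The size $n_j$ passes through $L$ scales.** Let $q_j^{(m)}=1\wedge(\delta_mw/n_j)$. We claim that
$$\hat{\mathbb E}\big[q^{(m)}_{J_{m-1}}\big]\le\eta,\qquad\hat{\mathbb E}\big[1-q^{(m)}_{J_m}\big]\le\eta.\tag{18}$$
By (17), the first expectation is at most $\delta_m/\lambda_{J_{m-1}}\le\eta$.

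For the second, let $j=J_m$, and let $O$ be the number of $\ell\in[w]$ with $N_j^{(\ell)}\ne\emptyset$. Since $\delta_mw\ge1$,
$$(|N_j|-\delta_mw)_+\le(|N_j|-O)+\frac{O(O-1)}{\delta_mw}.$$
Here $\mathbb E[|N_j|-O]\le w\lambda_j(1-u_j)$. By (16), $\mathbb E[O(O-1)]\le w^2\,\mathbb P[Z_{j-2}\ge2]\le2w^2\lambda_j(1-u_{j-2})$. Dividing by $w\lambda_j$ and using (17) proves (18).

**Step 4: Weights that make a symbol fair.** For $J_{m-1}<i\le J_m$, let $c_i$ split $\hat N_{i-1}$ into parts of sizes $n^+$ and $n^-$. Define
$$\kappa_i=(n^+\wedge\delta_mw)+(n^-\wedge\delta_mw)-(n_{i-1}\wedge\delta_mw),\qquad\omega_i=\frac{\kappa_i}{2n_i}.$$
Then $0\le\kappa_i\le n^+\wedge n^-$, so $0\le\omega_i\le1/2$.

Let $\mathcal F_i$ be generated by $(N,\pi)$, all the columns $c_{-J},\dots,c_J$, and the symbols $c_{i'}(\xi)$ with $i'<i$. Given $\mathcal F_i$, the point $\xi$ is uniform on $\hat N_{i-1}$. For either sign, it follows that
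$$\hat{\mathbb E}\big[\omega_i\mathbb 1\{c_i(\xi)=\pm1\}\mid\mathcal F_i\big]=\frac{\kappa_i}{2n_{i-1}}=\frac12\,\hat{\mathbb E}\big[q_i^{(m)}-q_{i-1}^{(m)}\mid\mathcal F_i\big].\tag{19}$$

Let $\psi(x)=x/(1+x)$, and put
$$\Phi=\psi(n_0/w),\qquad\Gamma=\Phi-\psi\big(n_{-1}/(2w)\big).$$
Then $|\Gamma|\le1$, and $\Gamma$ is $\mathcal F_i$-measurable for all $i\ge1$. Summing (19) over each block of indices and using (18), we get
$$\sum_{i=1}^J\hat{\mathbb E}[\omega_i]\le L,\qquad\sum_{i=1}^J\hat{\mathbb E}[\Gamma\omega_i]\ge L\big(\hat{\mathbb E}[\Gamma]-2\eta\big).\tag{20}$$

**Step 5: Swapping columns.** Let $\Pi_i$ exchange $c_{-i}$ and $c_i$, and put $R_i=\omega_i-\omega_i\circ\Pi_i$ for $1\le i\le J$. The swaps commute and preserve $\hat{\mathbb P}$. The weight $\omega_i$ is symmetric in the columns with index below $i$.

For $i<i'$, the swap $\Pi_i$ therefore fixes $R_{i'}$ and changes the sign of $R_i$. So the $R_i$ are orthogonal. Also, $\hat{\mathbb E}[R_i^2]\le2\hat{\mathbb E}[\omega_i^2]\le\hat{\mathbb E}[\omega_i]$. Since $|\Phi|\le1$, the Cauchy–Schwarz inequality and (20) give
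$$\sum_{i=1}^J\hat{\mathbb E}[\Phi R_i]\le\sqrt L.\tag{21}$$

Let $n_i'=|\{y\in\hat N_{-1}:c_i(y)=c_i(\xi)\}|$. Apply $\Pi_i$ and then exchange $c_{-i}$ with $c_0$. The second exchange fixes $\omega_i$, so
$$\hat{\mathbb E}[\Phi\cdot(\omega_i\circ\Pi_i)]=\hat{\mathbb E}[\omega_i\,\psi(n_i'/w)]\le\hat{\mathbb E}\big[\omega_i\,\psi\big(n_{-1}/(2w)\big)\big].$$
For the inequality, condition on $\mathcal F_i$. The two possible values of $n_i'$ sum to $n_{-1}$ and carry equal weight by (19), and $\psi$ is concave.

Hence $\hat{\mathbb E}[\Phi R_i]\ge\hat{\mathbb E}[\Gamma\omega_i]$. By (20) and (21),
$$\hat{\mathbb E}[\Gamma]\le2\eta+L^{-1/2}.\tag{22}$$

**Step 6: Conclusion.** Let $X=|N_{-1}|/w$ and $\bar\chi=\frac1w\sum_{y\in N_{-1}}\chi_y$. Put $X_\pm=(X\pm\bar\chi(c_0))/2$, so that $X_+=|N_0|/w$. Apply (17), average over the sign of $c_0$, and use $x\psi(x)=x-1+\frac1{1+x}$. This gives
$$\lambda_0\hat{\mathbb E}[\Gamma]=\mathbb E\Big[\frac{1/2}{1+X_+}+\frac{1/2}{1+X_-}-\frac1{1+X/2}\Big]\ge\mathbb E\Big[\frac{2\|\bar\chi\|^2}{(2+X)^3}\Big],$$
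where the norm is that of $L^2(\pi)$.

By Property 1, the last expectation depends on $w$ but not on $J$. Since $\eta$ and $L$ were arbitrary, (22) shows that it tends to $0$ as $w\to\infty$. As $\mathbb E[X]=\lambda_{-1}$, it follows that $\|\bar\chi\|\to0$ in probability.

For $\ell\in[w]$, let $\Sigma_\ell$ be the sum of $K(y,y')$ over $y\in N_{-1}^{(0)}$ and $y'\in N_{-1}^{(\ell)}$. By Step 1, every term is nonnegative. By concavity and the Cauchy–Schwarz inequality,
$$\mathbb E[1\wedge\Sigma_1]\le\mathbb E\Big[1\wedge\frac1w\sum_{\ell=1}^w\Sigma_\ell\Big]\le\mathbb E\Big[1\wedge\big(|N_{-1}^{(0)}|\,\|\bar\chi\|\big)\Big]\to0.$$
For every $w$, the variable $\Sigma_1$ is distributed as the sum of $K$ over the pairs of $I_{-2}$ that a fresh column separates. This sum therefore vanishes almost surely. Since $K<1$, each pair is separated with positive probability, so $K=0$ on $I_{-2}$. Shifting the index of a list process gives another list process, and the lemma follows for all $j$. ∎

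**Lemma 4.** In any list process and for any $j$, almost surely $\pi$ is the uniform distribution on a subgroup of $\{\pm1\}^{I_j}$.

*Proof:* Call $A$ a *circuit* if it is a minimal nonempty set with $\hat\pi(A)\ne0$. A circuit of size $n$ survives a cut with probability
$$2^{-n}\sum_{A'\subseteq A}\hat\pi(A')=2^{-n}(1+\hat\pi(A)).$$

Fix $n$ and $\zeta\in(0,1)$. By Lemma 3, the vectors $\chi_y$, $y\in I_{j-t}$, are orthonormal. By Bessel's inequality, each $(n-1)$-set extends to at most $\zeta^{-2}$ sets $A$ of size $n$ with $|\hat\pi(A)|\ge\zeta$. By (16), the probability that $I_j$ contains a circuit of size $n$ with $|\hat\pi(A)|\ge\zeta$ and $\hat\pi(A)\le1-\zeta$ is at most
$$\frac{\lambda_j}R+\frac{(R2^t)^{n-1}}{\zeta^2}\Big(\frac{2-\zeta}{2^n}\Big)^t=\frac{\lambda_j}R+\frac{R^{n-1}}{\zeta^2}\Big(1-\frac\zeta2\Big)^t.$$
Let $t\to\infty$ and then $R\to\infty$. It follows that almost surely every circuit has $\hat\pi(A)=1$, that is, $\chi_A=1$ on the support of $\pi$.

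Any nonempty $A$ with $\hat\pi(A)\ne0$ contains a circuit, and removing that circuit does not change $\hat\pi(A)$. By induction, $\hat\pi(A)=1$. Thus $\hat\pi$ is the indicator of the group $\{A:\chi_A=1\ \pi\text{-a.s.}\}$, and $\pi$ is uniform on the annihilator of this group. ∎

### F. Proof of Lemma 2

By Lemma 4, cutting is linear hashing. Exponential moments of the bucket sizes are a known tool in that setting [11], and we also use their derivatives. For $\theta\in[0,1]$, let
$$a_j(\theta)=e^{\lambda_j\theta}\,\mathbb E\big[(1-\theta)^{Z_j}\big]-1.$$
This function is continuously differentiable on $[0,1]$ and smooth on $(0,1]$, with $a_j(0)=a_j'(0)=0$.

Fix $j$, and write $\lambda=\lambda_j$, $a=a_j$, and $b=a_{j+1}$. Then
$$d_j=\frac{e^{-\lambda}a(1)}\lambda,\qquad d_{j+1}=\frac{2e^{-\lambda/2}b(1)}\lambda,\qquad e^{-\lambda}-u_j=\frac{e^{-\lambda}\big(a'(1)-\lambda a(1)\big)}{\lambda}.$$
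So (12) is equivalent to
$$a'(1)\ge(\lambda+2)a(1)-4e^{\lambda/2}b(1).\tag{23}$$
The bound $d_j\le1-u_j$ follows from $\mathbb P[Z_j=0]\le1-\lambda u_j$ and $e^{-\lambda}\ge1-\lambda$.

**Step 1: A positive semidefinite form.** Let a fresh column split $I_j$ into parts of sizes $Z$ and $Z'$. For bounded real functions $\phi$ and $\tilde\phi$, put $\langle\phi,\tilde\phi\rangle=\mathbb E[\phi(Z)\tilde\phi(Z')]$. This form is symmetric. We show that $\langle\phi,\phi\rangle\ge0$.

Split $I_{j+1-t}$ into $2^t$ cells with $t$ fresh columns, and fix two distinct cells. Choose one column on which their labels differ, and multiply by it every other column on which they differ. By Lemma 4, the new columns are again i.i.d. with law $\pi$. The new labels of the two cells differ in only one place. Hence their sizes have the joint law of $(Z,Z')$, and
$$0\le\mathbb E\Big[\Big(\sum_{\text{cells}}\phi(\text{size})\Big)^2\Big]\le2^t\sup\phi^2+2^t(2^t-1)\langle\phi,\phi\rangle.$$
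Letting $t\to\infty$ proves the claim.

**Step 2: A differential inequality.** Let $x=x_\theta$ be the function $n\mapsto e^{\lambda\theta/2}(1-\theta)^n$. Its derivatives $x'$ and $x''$ in $\theta$ are bounded in $n$, locally uniformly for $\theta\in(0,1]$. We have $\langle x,x\rangle=1+a$ and $\langle x,1\rangle=1+b$, so
$$v\triangleq\langle x-1,x-1\rangle=a-2b\ge0.$$

Given $Z+Z'=r$, Lemma 3 shows that $Z$ has mean $r/2$, and that $Z(Z-1)$ and $ZZ'$ both have mean $r(r-1)/4$. Expanding the derivatives therefore gives $\langle x'',x\rangle=\langle x',x'\rangle$. Hence
$$a''=4\langle x',x'\rangle\ge0.$$
This holds at every level, so $a$ and $b$ are nonnegative and nondecreasing. In particular, $d_j\ge0$.

Since $v'=2\langle x-1,x'\rangle$, the Cauchy–Schwarz inequality gives
$$(v')^2\le v\,a''.\tag{24}$$
Finally, Lemma 4 gives $\mathbb P[Z'=0\mid I_j,\pi]\ge2^{-Z_j}$. Taking expectations,
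$$a(1/2)\le b(1).\tag{25}$$

**Step 3: Two integral estimates.** By (24) and $v(0)=0$, we have $2\sqrt{v(1)}\le\int_0^1\sqrt{a''}\,d\theta$. Also, $\int_0^1a''\,d\theta=a'(1)$ and $\int_0^1(1-\theta)a''\,d\theta=a(1)$. The Cauchy–Schwarz inequality with the weights $1$ and $1+4(1-\theta)$ gives, respectively,
$$a'(1)\ge4v(1),\qquad a'(1)+4a(1)\ge\frac{16}{\ln5}\,v(1)\ge9.9\,v(1).\tag{26}$$

For $\mu\ge0$, (24) implies $a''-2\mu v'+\mu^2v\ge0$. Since $a=v+2b$, this says that
$$(e^{-\mu\theta}a)''\ge-e^{-\mu\theta}(4\mu b'-2\mu^2b).$$
Multiply by $t=\theta-\frac12$ and integrate over $\theta\in[\frac12,1]$. We obtain
$$a'(1)\ge(\mu+2)a(1)-2e^{\mu/2}\big(a(1/2)+\mathcal I\big),$$
where, with $b$ and $b'$ evaluated at $\frac12+t$ in the integrands,
$$\begin{aligned}\mathcal I&=\int_0^{1/2}te^{-\mu t}(4\mu b'-2\mu^2b)\,dt\\&=\int_0^{1/2}2(\mu t-1)e^{-\mu t}b'\,dt+(2+\mu)e^{-\mu/2}b(1)-2b(1/2)\\&\le\big(2e^{-2}+(2+\mu)e^{-\mu/2}\big)b(1).\end{aligned}$$
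For $\mu\ge2\ln12$, the coefficient of $b(1)$ is below $0.28+0.59<1$. Together with (25), this gives
$$a'(1)\ge(\mu+2)a(1)-4e^{\mu/2}b(1)\qquad(\mu\ge2\ln12).\tag{27}$$

**Step 4: Combining the estimates.** If $b(1)=0$, letting $\mu\to\infty$ in (27) forces $a(1)=0$, and (23) holds. Otherwise, let $\varrho=a(1)/(2b(1))\ge1$, so that $v(1)/a(1)=1-1/\varrho$. We claim that
$$a'(1)/a(1)\ge2\ln\varrho.\tag{28}$$

Both lower bounds on $a'(1)/a(1)$ from (26) are concave in $\ln\varrho$. It therefore suffices to check each of them at the endpoints of its range.

- For $1\le\varrho\le4$, use the bound $4(1-1/\varrho)$. Its endpoint values are $0=2\ln1$ and $3>2\ln4$.
- For $4\le\varrho\le12$, use the bound $9.9(1-1/\varrho)-4$. Its endpoint values are $3.425>2\ln4$ and $5.075>2\ln12$.
- For $\varrho\ge12$, take $\mu=2\ln\varrho$ in (27).

This proves (28). Since $\ln y\ge1-1/y$, we have $2\ln\varrho\ge\lambda+2-2e^{\lambda/2}/\varrho$. Substituting into (28) and multiplying by $a(1)$ gives (23). This proves Lemma 2 and completes the proof of Theorem 5. ∎

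## V. Conclusion

We have shown that $C\,l^*(M,\epsilon)=(1-\epsilon)D(M)+o(1)$ for VLSF codes over the BEC as $p\log M\to\infty$. In this regime, the loss relative to full feedback is fundamental, and i.i.d. random coding with early termination attains the minimum loss. For $M=2^k$, $k\ge3$, and $0<p<1$, systematic transmission with balanced parity symbols strictly improves the zero-error bound of [3].

The converse uses a compactness argument, so it gives neither a rate for the $o(1)$ term nor a numerical bound at a given $M$. The exact optimum for short messages remains open, as does the limiting overhead when $p\log M$ stays bounded. We have not treated codes with finitely many decoding times. Finally, the codes that attain our bounds are unstructured, and we do not know whether the same overhead can be reached with efficient decoding.

## References

[1] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, pp. 4903–4925, 2011.

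[2] R. Devassy, G. Durisi, B. Lindqvist, W. Yang, and M. Dalai, "Nonasymptotic coding-rate bounds for binary erasure channels with feedback," in *Proc. IEEE Inf. Theory Workshop*, 2016, pp. 86–90; arXiv:1607.06837.

[3] H. Yang and R. D. Wesel, "Systematic transmission with fountain parity checks for erasure channels with stop feedback," arXiv:2307.14507, 2023.

[4] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," arXiv:2609.11368, 2026.

[5] I. Papoutsidakis, R. J. Piechocki, and A. Doufexi, "Non-asymptotic converse bounds via auxiliary channels," arXiv:2101.11490, 2021.

[6] R. Gross, Y. Grunbaum, M. Bertuzzo, E. Yaakobi, and A. Ravagnani, "Optimal codes for the coverage depth problem and the performance of random codes," arXiv:2610.07370, 2026.

[7] D. E. Knuth, *The Art of Computer Programming, Vol. 3: Sorting and Searching*, 2nd ed. Addison-Wesley, 1998.

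[8] H.-Y. Lin, S. M. Moser, and P.-N. Chen, "Weak flip codes and their optimality on the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 64, no. 7, pp. 5191–5218, 2018.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[10] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, no. 3, pp. 586–596, 1981.

[11] M. Jaber, V. M. Kumar, and D. Zuckerman, "Linear hashing is optimal," arXiv:2505.14061, 2025.
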